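# Boundary Complexity and the Risk of Mode Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mode clustering splits a population into the basins of attraction of the modes of its density. We bound the pairwise clustering risk by the complexity of the cluster boundaries, with no low noise condition. In fixed dimension $d$, let the density be Morse–Smale with $\beta\ge3$ derivatives, and let the boundaries be hypersurfaces with $\alpha\ge\beta-1$ derivatives. Given bounds on the regularity constants, we attain risk of order $(\log n/n)^{1/(2+3/(\beta-1)+(d-1)/\alpha)}$ on a compact region that traps the gradient flow. The exponent is minimax optimal, and it tends to the one-dimensional exponent as $\alpha\to\infty$. In high dimensions we consider two clusters separated by a valley whose position is roughly known, under dimension-free regularity conditions. If the boundary is smooth and depends on a fixed number of unknown directions, order $d$ observations are necessary and sufficient for small risk. If either the rough position or the limit on the number of directions is dropped, exponentially many can be needed.

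## 1. Introduction

In mode clustering, two points share a cluster if gradient ascent on the density carries them to the same mode (Fukunaga and Hostetler, 1975; Chacón, 2015). Azizyan, Chen, Singh and Wasserman (2015) argued that this can succeed when the density is estimated badly, just as classification can succeed when the regression function is estimated badly. Their high-dimensional bound needs a low noise condition, which keeps the density small on the cluster boundaries. They left open what to do when it fails.

Classification has a second escape from the curse of dimensionality, and it needs no gap between the classes. If the decision boundary is simple, it can be learned directly (Mammen and Tsybakov, 1999). The analogue for mode clustering is not obvious. There are no labels, and so no training error to minimize. Moreover, the cluster of a point depends on its whole path to a mode.

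Our substitute for training error is *flux*. The gradient is tangent to a cluster boundary, so its flux through every piece of the boundary is zero. Flux is linear in the density. Estimating it requires smoothing in only one direction, namely across the surface. The main work is to show that a simple surface with little flux is close to the boundary.

Let the density have $\beta\ge 3$ derivatives and put
$$\gamma=\frac{\beta-1}{2\beta+1}.$$
Then $n^{-\gamma}$ is the rate for estimating the derivative of a univariate density. We prove the following.

1. *Fixed dimension.* Suppose the density is Morse–Smale and, in a compact region that traps the flow, its cluster boundaries are $C^\alpha$ hypersurfaces with $\alpha\ge\beta-1$. Given bounds on the regularity constants, the risk in that region is $O((\log n/n)^{1/(1/\gamma+(d-1)/\alpha)})$. The exponent is minimax optimal. For $C^\infty$ boundaries it can be taken arbitrarily close to $\gamma$, in every dimension.
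2. *High dimensions.* Suppose two clusters are separated by a roughly located valley, and the boundary depends on $r$ unknown directions. Under regularity conditions, the risk is bounded in terms of $r$ and the entropy of the class of boundaries, with constants free of $d$. For hyperplanes, and for a class of small neural networks, with $m$-sparse weights, the bound is $(m\log(dn)/n)^\gamma$. For the networks this is minimax up to a logarithm.
3. *Limits.* In high dimensions, small entropy alone is not enough. Choosing between just two boundaries can take $e^{cr}$ observations. Without the rough location, choosing between two coordinate hyperplanes can take $e^{cd}$.

*Outline.* Section 2 defines flux and the two models. Section 3 gives the estimators. Section 4 has the main results: stability lemmas in 4.1, upper bounds in 4.2–4.4, and lower bounds in 4.5. Section 5 concludes.

*Related Work.* Consistency of mode clustering is studied by Arias-Castro, Mason and Pelletier (2016) and Arias-Castro and Qiao (2022). For overlapping clusters with $d\ge2$, the best general rate that we know of is due to Chen, Genovese and Wasserman (2017). Under a repulsion condition on the boundaries, they bound the loss by the uniform error of the estimated gradient. That error is $(\log n/n)^{2/(d+6)}$ when $\beta=3$, and it also appears in the recent bound of Zhang and Chen (2026). Our exponent equals theirs when $\alpha=2$ and is larger for every $\alpha>2$. For $d=20$ it increases from $1/13$ toward $2/7$, the univariate exponent of Casa, Chacón and Menardi (2020).

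Averaging along one flow line is known to save one dimension (Koltchinskii, Sakhanenko and Cai, 2007; Qiao and Polonik, 2016). We average along the boundary. Azizyan, Singh and Wasserman (2014) reduce dimension by screening features, which requires each relevant feature to have a multimodal marginal. Direct boundary estimators exist for other targets, such as level sets (Tsybakov, 1997) and low-density hyperplanes (Ben-David et al., 2009; Pavlidis, Hofmeyr and Tasoulis, 2016).

Several tools are borrowed. Zero-flux surfaces define atoms in quantum chemistry (Bader, 1990). We integrate by parts as in score matching (Hyvärinen, 2005). The tournament follows Birgé (2006) and Lugosi and Mendelson (2020). Lemma 4 uses a commutator estimate in the style of DiPerna and Lions (1989).

*Notation:* Throughout, $d\ge2$, $\beta\ge3$ and $\alpha\ge\beta-1$ are integers. We use $|\cdot|$ for Euclidean and operator norms. The norm $\|f\|_{C^j}$ is the largest supremum norm of the derivatives of orders $0,\dots,j$. On a hypersurface $S$, $\sigma$ is surface measure and $\nabla_S$ is the tangential gradient. The symbols $\lesssim$ and $\asymp$ hide constants whose dependence is specified with each model.

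## 2. Mode Clustering and Flux

### 2.1 Clusters

Let $X_1,\dots,X_n$ be iid with density $p$ on $\mathbb R^d$. The *flow* of $p$ solves $\dot x=\nabla p(x)$. A *cluster* is the set of points that flow to a given mode. The density is *Morse–Smale* if its critical points are nondegenerate and their stable and unstable manifolds meet transversally.

Put $c(x,x')=1$ if $x$ and $x'$ share a cluster, and $c(x,x')=0$ otherwise. The risk of an estimate $\hat c$ is
$$R=\binom n2^{-1}\sum_{i<j}\mathbb P\big(\hat c(X_i,X_j)\ne c(X_i,X_j)\big).$$
We write $R_\Omega$ when errors are counted only for pairs in a set $\Omega$. If a fraction $\theta$ of the sample is mislabeled, at most a fraction $2\theta$ of the pairs is wrong.

Suppose $\nabla f\neq 0$ on $\{f=0\}$, and let $\nu=\nabla f/|\nabla f|$. The *flux* of a function $w$ through this surface, with compactly supported weight $\psi$, is
$$\Phi(w,f,\psi)=\int_{\{f=0\}}\psi\,\nu\cdot\nabla w\,d\sigma=-\int_{\{f>0\}}\operatorname{div}(\psi\nabla w).\tag{1}$$

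### 2.2 Smooth Boundaries

Here $d$ is fixed. Let $\chi$ be a known smooth function such that $\Omega_j=\{\chi\ge-j\}$ is compact for $0\le j\le3$. We cluster the points of $\Omega=\Omega_0$. For example, $\chi(x)=R_0^2-|x|^2$ gives a ball.

Fix $L\ge1$. Let $\mathcal F_\alpha$ be the set of $f$ with $\|f\|_{C^\alpha}\le L$ and $|f|+|\nabla f|\ge2/L$ on $\Omega_3$. We make the following assumptions on $p$ and a cluster $\mathcal C$.

**(A1)** $\|p\|_{C^\beta}\le L$ on $\Omega_3$, and $\nabla\chi\cdot\nabla p\ge1/L$ on $\Omega_3\setminus\Omega$.

**(A2)** For some $u\in\mathcal F_\alpha$, $\mathcal C$ agrees almost everywhere in $\Omega_3$ with $\{u>0\}$. Also, $u\,\nabla u\cdot\nabla p\ge u^2/L$ on $\Omega_3\cap\{|u|\le1/L\}$.

Thus the flow enters the region and moves away from the boundary. Since $u$ changes sign, (A2) forces $\nabla u\cdot\nabla p=0$ on $\{u=0\}$ in the interior of $\Omega_3$.

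The value of $\alpha$ is unknown, but it is at most a known $\bar\alpha$. Constants in this model depend on $d,\beta,\bar\alpha,L$ and $\chi$.

For Morse–Smale densities, the inequality in (A2) is automatic.

**Lemma 1.** *Let $p\in C^\beta$ be Morse–Smale, with $\nabla\chi\cdot\nabla p>0$ on $\{-3\le\chi\le0\}$. Suppose that, in a neighborhood of $\Omega_3$, the cluster $\mathcal C$ agrees almost everywhere with $\{f>0\}$, where $f\in C^\alpha$ and $\nabla f\ne0$ on $S=\{f=0\}$. Then (A1) and (A2) hold for all large $L$.*

*Proof.*

1. If $\nabla f\cdot\nabla p\ne0$ at a point of $S$, the flow carries an open set across $S$. This contradicts the invariance of $\mathcal C$. So the $C^1$ function $\nabla f\cdot\nabla p$ vanishes on $S$. Hence it equals $Af$ near $S$, with $A$ continuous, and $S\cap\Omega_3$ is forward invariant. At a critical point $z\in S$, differentiation gives $\nabla^2p(z)\nabla f(z)=A(z)\nabla f(z)$. Thus $A(z)\ne0$ is the eigenvalue in the normal direction.

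2. We claim that $A(z)>0$ at every critical point $z\in S\cap\Omega_3$. If not, take the highest one with $A(z)<0$. Its unstable directions are tangent to the invariant surface $S$, so its unstable manifold lies in $S$. It is not a mode, because a neighborhood of a mode lies in one cluster. So an orbit in $S$ runs from $z$ to a higher critical point $z'$. Then $A(z')>0$, and the local stable manifold of $z'$ lies in $S$. Two manifolds inside $S$ cannot meet transversally, which proves the claim.

3. By compactness, $A+M|\nabla p|^2>0$ on $S\cap\Omega_3$ for some $M$. Choose a smooth $\bar p$ so close to $p$ in $C^1$ that $A+M\nabla\bar p\cdot\nabla p>0$ there. Then $u=e^{M\bar p}f$ satisfies $\nabla u\cdot\nabla p=(A+M\nabla\bar p\cdot\nabla p)u$ near $S$. The remaining bounds follow from compactness. ∎

### 2.3 Boundaries in High Dimensions

Now $d$ is arbitrary. Write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$. Let $p_Y$ be the marginal density of $Y$, and let $\|\cdot\|_q$ be the $L^q(p_Y)$ norm.

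The boundary is a graph $t=g^*(y)$, where $g^*$ belongs to a known class $\mathcal G$. Each $g\in\mathcal G$ is $C^2$, with $|\nabla g|\le L$ and $|\Delta g|\le L$. Each also has *rank* at most $r$, meaning that $\nabla g$ takes values in a subspace of dimension at most $r$. The subspace may depend on $g$.

Put $s=t-g^*(y)$. We assume that $p\in C^2$, that $\nabla p$ is integrable, and the following.

**(B1)** $|\partial_t^jp(y,t)|\le Lp_Y(y)$ for $0\le j\le\beta$. Also, $p(y,t)\ge p_Y(y)/L$ for $|t|\le1$.

**(B2)** $s^2p/L\le s\,\nabla s\cdot\nabla p\le Ls^2p$ on $\{|s|\le1\}$.

**(B3)** $\nabla^2p+LpI$ is positive semidefinite on $\{|s|\le1\}$.

By (B2), no flow line crosses the graph. We assume that its two sides are the two clusters, up to null sets. If a side contains several clusters, our bounds apply to the partition into the two sides.

**Remark:** The lower bound in (B1) makes the clusters overlap. The rank restricts only the boundary, and the density may depend on all $d$ coordinates. For example, let $g^*$ be affine and $p=\mu*N(0,I)$. Let $\mu$ be any distribution that is symmetric about the hyperplane and is carried by points with $|t|\le M$ at distance between $2$ and $M$ from it. Then (B1)–(B3) hold with $L$ free of $d$. For (B2), the normal derivative of $\log p$ at height $v$ is $-v$ plus an average of $\theta\tanh(\theta v)$ over $\theta\in[2,M]$. Lemma 10 gives examples with curved boundaries.

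Let $q$ be the smallest even integer with $q\ge2+(2r+1)L^2$. Call $\mathcal G$ *regular*, with constant $\Gamma$, if every difference $\delta$ of two of its members satisfies
$$\|\delta\|_{2q}+\|\nabla\delta\|_{2q}\le\Gamma\|\delta\|_q.$$
Call $\mathcal G$ *localized* if one of the following holds:

(a) $\sup|g|\le1/4$ for all $g\in\mathcal G$;

(b) $\mathcal G$ is regular and $\|g\|_q\le c_0$ for all $g\in\mathcal G$, where $c_0=c_0(L,r,\Gamma)>0$ is chosen in Lemma 5.

This is the sense in which the valley is roughly located. For hyperplanes, (b) asks for an initial guess, namely $t=0$, of small constant accuracy.

For $\psi(y)$ bounded with bounded gradient, define
$$F(g,\psi)=\int\Big[\psi\,(1+|\nabla g|^2)\,\partial_tp(y,g(y))+\operatorname{div}(\psi\nabla g)\,p(y,g(y))\Big]dy.\tag{2}$$
If $\psi$ has compact support, integration by parts gives
$$F(g,\psi)=\int\psi\,(\partial_tp-\nabla g\cdot\nabla_yp)(y,g(y))\,dy,$$
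which is the flux through the graph of $g$. By (B2) and dominated convergence, $F(g^*,\psi)=0$ for all $\psi$.

## 3. Estimated Clusters

Let $K$ be a smooth kernel, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\beta-1$. Let $K_h$ be its rescaling to bandwidth $h$. The kernel is $d$-dimensional in Section 3.1 and one-dimensional in Section 3.2.

### 3.1 Local Flux Tests

For the model of Section 2.2, define
$$\epsilon=\epsilon_\alpha=\Big(\frac{\log n}n\Big)^{1/\left(2+\frac3{\beta-1}+\frac{d-1}\alpha\right)},\qquad h=\epsilon^{1/(\beta-1)},\qquad b=\epsilon^{1/\alpha}.$$
Then $h\le b$, $\epsilon\le b^2$ and $\log n/n=\epsilon^2h^3b^{d-1}$. We may assume that $n$ is large.

Let $\hat p_h$ and $\hat p_b$ be the kernel density estimators with these bandwidths. Fix a smooth $\phi\ge0$, supported in the unit ball, with $\phi(0)>0$. Put $\phi_x(z)=b^{1-d}\phi((z-x)/b)$.

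For $f\in\mathcal F_\alpha$ and $x\in\{f=0\}\cap\Omega_2$, let $T$ be the Taylor polynomial of $f$ at $x$ of degree $\alpha-1$. We estimate the local flux by
$$\hat\Phi_\alpha(f,x)=\Phi(\hat p_b,f,\phi_x)+\Phi(\hat p_h-\hat p_b,T,\phi_x).$$
The estimator $\hat p_h$ need not be consistent: for large $d$ and $\alpha$ we have $nh^d\to0$. It enters only through integrals over polynomial surfaces.

**Lemma 2.** *Assume (A1). There is a constant $C_1$ such that, with probability $1-O(1/n)$,*
$$|\hat\Phi_\alpha(f,x)-\Phi(p,f,\phi_x)|\le C_1\epsilon_\alpha$$
*for all $f\in\mathcal F_\alpha$ and all $x\in\{f=0\}\cap\Omega_2$.*

*Proof.* The difference equals
$$\big[\Phi(\hat p_b-p,f,\phi_x)-\Phi(\hat p_b-p,T,\phi_x)\big]+\Phi(\hat p_h-p,T,\phi_x).$$

1. With probability $1-O(1/n)$, the standard uniform bounds
$$|\nabla^j(\hat p_b-p)|\lesssim b^{\beta-j}+\sqrt{\frac{\log n}{nb^{d+2j}}},\qquad j=0,1,2,\tag{3}$$
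hold on $\Omega_{5/2}$. They follow from Bernstein's inequality on a grid; see also Giné and Guillou (2002). Since $\log n/n\le\epsilon^2b^{d+2}$, the right side is $O(b^{3-j})$. Hence $|\operatorname{div}(\phi_x\nabla(\hat p_b-p))|\lesssim b^{1-d}$.

2. On $B(x,b)$ we have $|f-T|\lesssim b^\alpha=\epsilon$ and $|\nabla T|\gtrsim1$. So $f$ and $T$ differ in sign on a set of volume $O(\epsilon b^{d-1})$. By the second form of (1), the bracket is $O(\epsilon)$.

3. Fix $(x,T)$. The last term has mean $O(h^{\beta-1})=O(\epsilon)$. Its random part is the average of the variables $\Phi(K_h(\cdot-X_i),T,\phi_x)$. A ball of radius $h$ meets the surface patch in area $O(h^{d-1})$, so each variable is $O(b^{1-d}h^{-2})$. It vanishes unless $X_i$ is within $h$ of the patch, which has probability $O(b^{d-1}h)$. By Bernstein's inequality, the deviation is at most a constant times
$$\sqrt{\frac{\log n}{nb^{d-1}h^3}}+\frac{\log n}{nb^{d-1}h^2}\lesssim\epsilon.$$
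The failure probability can be made any fixed power of $1/n$.

4. The pairs $(x,T)$ range over a bounded set of fixed dimension. By the second form of (1), the last term is Lipschitz in $(x,T)$, with a constant that is polynomial in $n$. A union bound over a net of polynomial size completes the proof. ∎

The estimator starts from a *pilot*. This is a set $\tilde{\mathcal C}$, possibly random, such that $\operatorname{vol}((\tilde{\mathcal C}\triangle\mathcal C)\cap\Omega_3)\le v_0$ with probability $1-O(1/n)$. The constant $v_0$ comes from Lemma 4 and does not shrink with $n$. Corollary 7 obtains a pilot from the data.

> **Flux Tests**
>
> 1. Say that $f$ *passes test $\alpha$* if $|\hat\Phi_\alpha(f,x)|\le C_1\epsilon_\alpha$ for all $x\in\{f=0\}\cap\Omega_2$.
> 2. For $\alpha=\beta-1,\dots,\bar\alpha$, let $\mathcal D_\alpha$ be the set of $f\in\mathcal F_\alpha$ that pass tests $\beta-1,\dots,\alpha$ and satisfy $\operatorname{vol}((\{f>0\}\triangle\tilde{\mathcal C})\cap\Omega_3)\le v_0$.
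> 3. These sets are nested. Take $\hat f$ from the last nonempty one and output $\{\hat f>0\}$. If all are empty, output the pilot.

With several clusters, we estimate each one and assign a point to the first estimate that contains it. Points in none are assigned arbitrarily.

### 3.2 A Flux Tournament

For the model of Section 2.3, take a subset $\mathcal G_0\subset\mathcal G$ of size $N$. Call it a *$\rho$-net*, where $0\le\rho\le1$, if every $g\in\mathcal G$ has a $g^\circ\in\mathcal G_0$ with
$$\|g-g^\circ\|_q+\|\nabla(g-g^\circ)\|_q+\|\Delta(g-g^\circ)\|_q\le\rho.$$
Put
$$H=\log(Nn),\qquad h=(H/n)^{1/(2\beta+1)},\qquad\eta=h^{\beta-1}=(H/n)^\gamma.$$
We may assume that $h\le1/2$, since otherwise our risk bounds are trivial.

Let $\zeta$ be smooth and even, equal to $1$ on $[0,1/2]$, nonincreasing on $[1/2,1]$ and zero beyond. Put $W(v)=v^{q-1}\zeta(v)$. Define
$$Z_{g,\psi}(y,t)=\operatorname{div}(\psi\nabla g)\,K_h(t-g(y))-\psi\,(1+|\nabla g|^2)\,K_h'(t-g(y)).$$
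Let $B$ be the smallest odd integer with $B\ge16H$. Form $B$ disjoint blocks of $\lfloor n/B\rfloor$ observations. Let $\hat F(g,\psi)$ be the median of the block averages of $Z_{g,\psi}$.

> **Flux Tournament**
>
> 1. For $g,g'\in\mathcal G_0$, put $\psi=W(g-g')$. Say that $g'$ *beats* $g$ if $|\hat F(g',\psi)|\le|\hat F(g,\psi)|$.
> 2. Let $D_n(g,g')$ be the fraction of the sample between the two graphs. Put $\operatorname{rad}(g)=\max\{D_n(g,g'):g'\text{ beats }g\}$.
> 3. Let $\hat g$ minimize $\operatorname{rad}$ over $\mathcal G_0$. Output the two sides of its graph.

Because $W$ is odd, at least one of any two candidates beats the other.

**Lemma 3.** *Assume (B1). With probability at least $1-n^{-2}$, for all $g,g'\in\mathcal G_0$ and $\psi=\pm W(g-g')$,*
$$|\hat F(g,\psi)-F(g,\psi)|\le C\eta\,(\|\psi\|_2+\|\nabla\psi\|_2),$$
*where $C$ depends only on $\beta$ and $L$.*

*Proof.* Put $a=\|\psi\|_2+\|\nabla\psi\|_2$. Integrating by parts in $t$ shows that $\mathbb EZ_{g,\psi}$ is (2), with $p$ and $\partial_tp$ smoothed in $t$ by $K_h$. By (B1) and Taylor's theorem, the bias is $O(h^{\beta-1}a)$. Since $p\le Lp_Y$, we also have $\mathbb EZ_{g,\psi}^2\lesssim h^{-3}a^2$.

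By Chebyshev's inequality, each block average is within $Ca\sqrt{H/(nh^3)}=Ca\eta$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails this bound with probability at most $e^{-B/8}\le(Nn)^{-2}$. Now sum over the $N^2$ pairs. ∎

## 4. Bounding the Risk

### 4.1 Stability

We first show that small flux implies small error. In fixed dimension we use a maximum principle. Where a candidate surface is farthest from the boundary, the flow must cross it. Only averaged fluxes are available, so we apply this idea to an averaged distance.

**Lemma 4.** *Assume (A1) and (A2). There are constants $v_0>0$ and $M$ such that the following holds for large $n$. Let $f\in\mathcal F_\alpha$ and $S=\{f=0\}$. Suppose that*
$$\operatorname{vol}\big((\{f>0\}\triangle\mathcal C)\cap\Omega_3\big)\le2v_0,\qquad|\Phi(p,f,\phi_x)|\le2C_1\epsilon\ \text{ for all }x\in S\cap\Omega_2.$$
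*Then $f$ and $u$ have the same sign on $\Omega\cap\{|u|>M\epsilon\}$.*

*Proof.* We choose a small constant $\delta_0$, then $v_0$, then a large $M$. The implied constants do not depend on these choices.

1. *A crude bound.* If $v_0$ is small enough, then $|u|\le\delta_0$ on $S\cap\Omega_{5/2}$. Otherwise $u$ has constant sign on a ball of radius $\asymp\delta_0$ centered on $S$. Each sign of $f$ fills a fixed fraction of that ball, which contradicts the volume bound.

2. *Interpolation.* Let $\Lambda=(-1-\chi)_+^\alpha$. This is zero on $\Omega_1$ and at least one where $\chi\le-2$. Let $e=\max_{S\cap\Omega_2}(|u|-\Lambda)$. In steps 2–5 we suppose that $e\ge M\epsilon$ and derive a contradiction. Put $E=e+\Lambda$ and $\theta=M^{-1/\alpha}$. Then $|u|\le E$ on $S\cap\Omega_{5/2}$.

   Take $x\in S\cap\Omega_2$ with $E(x)\le2\delta_0$, and let $\ell=E(x)^{1/\alpha}$. Then $b\le\theta\ell$. Since $\Lambda^{1/\alpha}$ is Lipschitz, $|u|\lesssim\ell^\alpha$ on $S\cap B(x,2\ell)$.

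   Write $S$ as a graph over the tangent disc of radius $\ell$ at $x$. In these coordinates $u$ has bounded $C^\alpha$ norm. Its Taylor polynomial of degree $\alpha-1$ is therefore $O(\ell^\alpha)$ on the disc. By rescaling and equivalence of norms on polynomials, the gradient of that polynomial is $O(\ell^{\alpha-1})$. So is the gradient of the remainder. Hence, on $S\cap B(x,b)$,
$$|\nabla_Su|\lesssim\ell^{\alpha-1},\qquad|u-u(x)|\lesssim b\ell^{\alpha-1}\le\theta E(x).\tag{4}$$

3. *The extreme point.* Write
$$\langle w\rangle_x=\frac{\int_S\phi_xw\,d\sigma}{\int_S\phi_x\,d\sigma},\qquad U(x)=\langle u\rangle_x.$$
The denominator is $\asymp1$ for $x\in S$. Let $x_0$ maximize $|U|/E$ on $S\cap\Omega_2$. At the point where $e$ is attained, $|u|=E\le\delta_0$. So (4) shows that the maximum is at least $1/2$.

   Since $|U|\le\delta_0$, it follows that $E_0=E(x_0)\le2\delta_0$. Thus $\chi(x_0)>-2$, and (4) applies at $x_0$ with $\ell=E_0^{1/\alpha}$. Replacing $u$ by $-u$ if necessary, we have $u\ge E_0/4$ on the patch $S\cap B(x_0,b)$.

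   On this patch,
$$\nabla u\cdot\nabla p=(\nu\cdot\nabla u)(\nu\cdot\nabla p)+\nabla_Su\cdot\nabla p.\tag{5}$$
The left side is $O(|u|)$, because it is Lipschitz and vanishes on $\{u=0\}$. Also, $|\nu\cdot\nabla u|\gtrsim1$, because $|\nabla u|\ge1/L$ and $\nabla_Su$ is small. Therefore
$$|\nu\cdot\nabla p|\lesssim\ell^{\alpha-1}.\tag{6}$$

   Let $\tau$ be the tangential part of $\nabla p(x_0)$. If $\Lambda(x_0)=0$, then $\nabla\Lambda(x_0)=0$. Otherwise (A1) and (6) give $\tau\cdot\nabla\chi(x_0)>0$. In both cases $\tau\cdot\nabla E(x_0)\le0$. As $U/E$ is stationary along $S$ at $x_0$, we get $\tau\cdot\nabla U(x_0)\le0$.

4. *Exchanging the derivative and the average.* Differentiation gives
$$\tau\cdot\nabla U(x_0)=-\frac{\int_S(\tau\cdot\nabla\phi_{x_0})\,(u-U(x_0))\,d\sigma}{\int_S\phi_{x_0}\,d\sigma}.$$
Let $\tau(z)$ be the projection of $\tau$ on the tangent space at $z$. On the patch, $|\tau-\tau(z)|\lesssim b$, $|\operatorname{div}_S\tau(z)|\lesssim1$ and $|\nabla\phi_{x_0}|\lesssim b^{-d}$. By (4), replacing $\tau$ by $\tau(z)$ costs $O(\theta E_0)$. Integration by parts on $S$ then gives
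$$\tau\cdot\nabla U(x_0)=\langle\tau(z)\cdot\nabla_Su\rangle_{x_0}+O(\theta E_0).$$
The tangential part of $\nabla p(z)$ is $\tau(z)+O(b)$. Using (4) again, we obtain $\langle\nabla_Su\cdot\nabla p\rangle_{x_0}\le C\theta E_0$.

5. *The flux is large.* Average (5) over the patch. By (A2), the left side is at least $E_0/(4L)$. By (6), freezing $\nu\cdot\nabla u$ at $x_0$ costs $O(b\ell^{\alpha-1})=O(\theta E_0)$. Hence
$$L\,|\langle\nu\cdot\nabla p\rangle_{x_0}|\ge\frac{E_0}{4L}-C\theta E_0.$$
For large $M$ this gives $|\Phi(p,f,\phi_{x_0})|\gtrsim E_0\ge M\epsilon$, which is a contradiction. So $|u|<M\epsilon$ on $S\cap\Omega_1$.

6. *Signs.* Let $x\in\Omega$ and $u(x)>M\epsilon$. Follow the gradient line of $u$ from $x$ to the first point $x'$ with $u(x')\ge\delta_0$. This path has length at most $L\delta_0$. Both the path and the ball $B(x',\delta_0/(2L))$ lie in $\Omega_1\cap\{u>M\epsilon\}$, so $f$ has constant sign on them. If $2v_0$ is less than the volume of the ball, that sign is positive. The case $u(x)<-M\epsilon$ is the same. ∎

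In high dimensions we use the divergence theorem instead. Only $2r+1$ directions enter the calculation, which is why $d$ disappears.

**Lemma 5.** *Assume (B1)–(B3), and let $\mathcal G$ be localized. Then, for every $g\in\mathcal G$,*
$$F\big(g,W(g-g^*)\big)\ge\frac{\|g-g^*\|_q^q}{2qL^2}.$$

*Proof.*

1. Put $\delta=g-g^*$. Let $\Pi$ be the orthogonal projection on the span of the $t$-axis and all values of $\nabla g$ and $\nabla g^*$. Its rank is at most $2r+1$. Define the vector field $J=W(s)\,\Pi\nabla p$, and let $J_y$ be its first $d-1$ components. Since $J=0$ on the graph of $g^*$, Leibniz's rule gives
$$W(\delta)\,(\partial_tp-\nabla g\cdot\nabla_yp)(y,g(y))=\int_{g^*}^g\operatorname{div}J\,dt-\operatorname{div}_y\int_{g^*}^gJ_y\,dt.\tag{7}$$

2. We have $\operatorname{div}J=W'(s)\nabla s\cdot\nabla p+W(s)\operatorname{tr}(\Pi\nabla^2p)$. By (B2) and (B3),
$$\operatorname{sign}(s)\operatorname{div}J\ge\Big(\frac{q-1}L-(2r+1)L\Big)\zeta(s)|s|^{q-1}p-L|\zeta'(s)|\,p.$$
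By the choice of $q$, the factor in parentheses is at least $1/L$. Let $A=\{y:|\delta|\le1/2,\ |g^*|\le1/2\}$. By (B1),
$$\int_{g^*}^g\operatorname{div}J\,dt\ge\Big(\frac{|\delta|^q}{qL^2}\mathbf 1_A-L^2\mathbf 1_{\{|\delta|>1/2\}}\Big)p_Y.$$

3. Multiply (7) by $\zeta(|y|/j)$, integrate, and let $j\to\infty$. The last term of (7) contributes $o(1)$, because $J$ is integrable. Therefore
$$F(g,W(\delta))\ge\frac{\mathbb E[|\delta|^q\mathbf 1_A]}{qL^2}-L^2\,\mathbb P(|\delta|>1/2).$$

4. In case (a), $A$ is the whole space and we are done. In case (b), $\|\delta\|_q\le2c_0$ and $\mathbb P(A^c)\le2(4c_0)^q$. Regularity, with the Cauchy–Schwarz and Markov inequalities, gives
$$\mathbb E[|\delta|^q\mathbf 1_{A^c}]\le\Gamma^q\|\delta\|_q^q\,\mathbb P(A^c)^{1/2},\qquad\mathbb P(|\delta|>1/2)\le(2\Gamma)^{2q}(2c_0)^q\|\delta\|_q^q.$$
The result follows when $c_0$ is small enough. ∎

### 4.2 The Risk in Fixed Dimension

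**Theorem 6.** *Assume (A1). Suppose that $k$ clusters cover $\Omega$ up to a null set, that each satisfies (A2) with the same $\alpha\le\bar\alpha$, and that each has a pilot. Then the flux test estimator satisfies*
$$R_\Omega\lesssim k\Big(\frac{\log n}n\Big)^{1/\left(2+\frac3{\beta-1}+\frac{d-1}\alpha\right)}.$$

*Proof.* Fix a cluster. With probability $1-O(1/n)$, its pilot is accurate and Lemma 2 holds for every smoothness index up to $\bar\alpha$. The true boundary has zero flux, so on this event $u\in\mathcal D_\alpha$. By nesting, $\hat f\in\mathcal D_\alpha$.

Lemma 2 now shows that $\hat f$ satisfies the conditions of Lemma 4. So, apart from a null set, all errors in $\Omega$ lie in the nonrandom set $\Omega\cap\{|u|\le M\epsilon_\alpha\}$. This set has probability $O(\epsilon_\alpha)$. Summing over clusters bounds the expected fraction of mislabeled points. ∎

**Corollary 7.** *Suppose that $p$, and each cluster that meets $\Omega_3$, satisfy the conditions of Lemma 1 with $\alpha\le\bar\alpha$. Use the basins of the modes of $\hat p_b$ in $\Omega_3$ as pilots, with $b=\epsilon_{\beta-1}^{1/(\beta-1)}$. If the tuning constant $L$ is large enough, then $R_\Omega=O(\epsilon_\alpha)$. In particular, if the boundaries are $C^\infty$, then for every $\kappa>0$ there are $\bar\alpha$ and $L$ for which*
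$$R_\Omega=O\big(n^{-\gamma+\kappa}\big).$$

*Proof.* By Lemma 1 and Theorem 6, it is enough to check the pilots. We use a standard stability fact (Arias-Castro, Mason and Pelletier, 2016; Azizyan et al., 2015). If $w_j\to p$ in $C^2(\Omega_3)$, then eventually the modes of $w_j$ in $\Omega_3$ correspond one to one with those of $p$. Moreover, each point of $\Omega_3$ in a basin of $p$ is eventually in the corresponding basin of $w_j$.

The basins of $p$ cover $\Omega_3$ up to a null set. By dominated convergence, every function in some $C^2$ neighborhood of $p$ has basins within volume $v_0$ of the true ones. Here (3) holds on all of $\Omega_3$, so $\hat p_b$ is in that neighborhood with probability $1-O(1/n)$. ∎

### 4.3 The Risk in High Dimensions

**Theorem 8.** *Assume (B1)–(B3), with $g^*$ in a localized class $\mathcal G$ of rank at most $r$. Run the tournament on a $\rho$-net of size $N$, and let $\eta=(\log(Nn)/n)^\gamma$.*

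1. *$R\le C(\eta+\rho)^{1/q}$, where $C$ depends only on $\beta$ and $L$.*
2. *If $\mathcal G$ is regular, then $R\le C'(\eta+\rho^{1/q})$, where $C'$ depends only on $\beta,L,r$ and $\Gamma$.*

**Remark:** Neither constant depends on $d$. For a finite class we can take $\rho=0$. Since $q\asymp r$, part 1 then gives any fixed accuracy once $n/\log(Nn)\ge e^{O(r)}$.

*Proof.* In steps 1 and 2, implied constants depend only on $\beta$ and $L$.

1. Work on the event of Lemma 3. By (B1) and Hoeffding's inequality, with probability $1-O(1/n)$ we also have
$$D_n(g,g^*)\le L\|g-g^*\|_1+\sqrt{H/n}\qquad\text{for all }g\in\mathcal G_0.\tag{8}$$
Let $g^\circ$ be the net point for $g^*$. One of $\hat g$ and $g^\circ$ beats the other, so
$$D_n(\hat g,g^\circ)\le\max\{\operatorname{rad}(\hat g),\operatorname{rad}(g^\circ)\}=\operatorname{rad}(g^\circ).$$
Note that $\sqrt{H/n}\le\eta$. By (8) and the triangle inequality, it suffices to bound $a=\|g-g^*\|_q$ for every $g$ that beats $g^\circ$.

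2. Take such a $g$ and put $\psi=W(g-g^\circ)$. By Lemma 3,
$$F(g,\psi)\le|F(g^\circ,\psi)|+C\eta(\|\psi\|_2+\|\nabla\psi\|_2).$$
We have $\|W\|_{C^2}\lesssim q^2$ and $F(g^*,\psi)=0$. Comparing the integrands in (2), and using (B1), gives
$$|F(g^\circ,\psi)|\lesssim q^2\rho,\qquad|F(g,\psi)-F(g,W(g-g^*))|\lesssim q^2\rho.$$
Lemma 5 then yields
$$a^q\lesssim q^3\rho+q\eta(\|\psi\|_2+\|\nabla\psi\|_2).\tag{9}$$
The sum of norms is $O(q^2)$, and $q^{3/q}$ is bounded. This proves part 1.

3. Let $\mathcal G$ be regular. We have $|W(v)|\le|v|^{q-1}$ and $|W'(v)|\lesssim q|v|^{q-2}$. By Hölder's inequality and regularity,
$$\|\psi\|_2+\|\nabla\psi\|_2\lesssim q\,\Gamma^{q-1}(a+\rho)^{q-1}.$$
Substituting in (9) gives $a\le C'(\eta+\rho^{1/q})$. This proves part 2. ∎

### 4.4 Examples of Boundaries

**Corollary 9.** *Assume (B1)–(B3) with $L\ge2r$, and let $\mathcal G$ be localized. Suppose that $\mathbb E\exp(|w\cdot Y|/M)\le2$ for all unit vectors $w$. The constants below depend on $\beta,L,r$ and $M$, but not on $d$.*

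1. *Suppose each $g\in\mathcal G$ has the form $G(Uy)$, where $U$ has $r$ orthonormal rows and $\|G\|_{C^3}\le L$. For every $\varepsilon>0$ there is a $C_\varepsilon$ such that $R\le\varepsilon$ whenever $n\ge C_\varepsilon d$.*
2. *Suppose each $g\in\mathcal G$ has the form*
$$g(y)=b_0+w_0\cdot y+\sum_{j=1}^{r-1}\frac{\theta_j}{1+(b_j+w_j\cdot y)^2},$$
*where $|b_j|,|w_j|,|\theta_j|\le1$ and each $w_j$ has at most $m$ nonzero entries. Suppose also that every orthogonal projection of $Y$ on at most $2r$ dimensions has density at least $1/M$ on the unit ball. Then $\mathcal G$ is regular and*
$$R\lesssim\Big(\frac{m\log(dn)}n\Big)^{\frac{\beta-1}{2\beta+1}}.$$

**Remark:** In part 2, $r=1$ gives hyperplanes, and $m=d-1$ imposes no sparsity.

*Proof.*

1. For fixed $\rho$, the moment condition lets us approximate $G$ only on a ball of fixed radius. There the functions $G$ form a totally bounded set in $C^2$. Changing $U$ to $U'$ changes $g$, $\nabla g$ and $\Delta g$ by $O(|U-U'|)$ in $L^q(p_Y)$. Hence there is a $\rho$-net with $\log N\le C_\rho d$. Apply part 1 of Theorem 8.

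2. A difference $\delta$ depends on a projection $z$ of $y$ on at most $2r$ dimensions. Write $\delta=A(z)/D(z)$, where $D$ is the product of the denominators and $A$ is a polynomial of degree at most $4r$. Then $D\ge1$ and $|\nabla D|\lesssim D$ everywhere, and $D\lesssim1$ on the unit ball. Let $\|A\|$ be the largest absolute coefficient of $A$. Then
$$|\delta|+|\nabla\delta|\lesssim\|A\|(1+|z|)^{4r},\qquad\|\delta\|_q\gtrsim\|A\|.$$
The second bound uses the density condition and equivalence of norms on polynomials. Regularity now follows from the moment condition.

   The map from the parameters to $(g,\nabla g,\Delta g)$ is Lipschitz into $L^q(p_Y)$, uniformly in $d$. So there is an $n^{-q}$-net with $\log N\lesssim m\log(dn)$. Apply part 2 of Theorem 8. ∎

### 4.5 Lower Bounds

To move a cluster boundary, it is enough to cancel the flux through the new surface. This can be done inside a thin layer.

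Fix a smooth even function $Q$ with $Q'(t)=t$ on $[0,2]$ and $Q'(t)=-t$ on $[4,\infty)$. Let its only positive critical point be a nondegenerate maximum at $3$. Let $V(y)$ be smooth and minimized at $0$, with all Hessian eigenvalues in $[\lambda,2]$ for some $\lambda>0$. Put $p_0\propto e^{Q(t)-V(y)}$.

Fix a smooth odd $\omega$, supported in $[-1,1]$, with $\omega'(0)=1$. For a smooth $g$ and $0<h\le1/4$, define $s=t-g(y)$ and
$$v_g=\frac{g+\nabla g\cdot\nabla V}{1+|\nabla g|^2},\qquad p_g\propto p_0\exp\{-h\,v_g(y)\,\omega(s/h)\}.$$

**Lemma 10.** *There is an $a_0>0$ with the following property. Suppose that $\|g\|_{C^2}\le a_0$, $\|v_g\|_{C^2}\le a_0$, $|v_g|\le a_0h^{\beta-1}$ and $|\nabla^2(g^2)|\le\lambda$. Then:*

1. *$p_g$ satisfies (B1)–(B3) with $g^*=g$.*
2. *$p_g$ is Morse–Smale, and its clusters are the two sides of the graph of $g$.*
3. *$1/2\le p_g/p_0\le2$ and $\mathrm{KL}(p_g,p_0)\lesssim h^3\,\mathbb E_0v_g^2$.*

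*All constants, including $a_0$ and $L$, depend only on $\beta$.*

*Proof.*

1. For $|s|\le1$, direct calculation gives
$$\nabla s\cdot\nabla\log p_g=s+(1+|\nabla g|^2)\,v_g\,(1-\omega'(s/h))+h\,\omega(s/h)\,\nabla g\cdot\nabla v_g=s\,(1+O(a_0)).$$
This is (B2). Let $\xi=-hv_g\,\omega(s/h)$. Its Hessian and its first $\beta$ derivatives in $t$ are bounded. This gives (B1). It also gives (B3), since $\nabla^2p_g-p_g\nabla^2\log p_g$ is positive semidefinite.

2. The flows of $p_g$ and $\log p_g$ have the same orbits. Off the graph, $|s|$ grows until $|s|\ge1$. From then on the orbit follows $p_0$ and converges to $(0,\pm3)$, according to the sign of $s$. The graph itself is invariant. On it, $\log p_g=g^2/2-V+\text{const}$, which is strongly concave in $y$. So the only other critical point is a single saddle, which is nondegenerate by (B2). With one saddle and two modes, transversality is automatic.

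3. We have $|\xi|\lesssim h|v_g|$, and $\xi$ vanishes unless $|s|\le h$. The first claim follows, and $\mathrm{KL}(p_g,p_0)\le\chi^2(p_g,p_0)\lesssim\mathbb E_0\xi^2\lesssim h^3\mathbb E_0v_g^2$. ∎

**Theorem 11.** *Let the constants $L$ and $M$ be large enough. Each bound below holds for every clustering method, in the worst case over the densities described. All these densities can be taken to be Morse–Smale with two clusters. In parts 2–4, the constants depend only on $\beta$.*

1. *Fix $d$ and $\alpha$, and let $\chi=R_0^2-|x|^2$ with $R_0$ large. Under (A1) and (A2), even when pilots are given, for large $n$,*
$$R_\Omega\gtrsim n^{-1/\left(2+\frac3{\beta-1}+\frac{d-1}\alpha\right)}.$$
2. *Let $d\ge3$ and $1\le m\le d-1$. For a class satisfying part 2 of Corollary 9 with $r=2$,*
$$R\gtrsim\min\Big\{1,\Big(\frac{m\log(ed/m)}n\Big)^\gamma\Big\}.$$
*This class also satisfies part 1 of that corollary. So, taking $m=d-1$, order $d$ observations are necessary there.*
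3. *Let $1\le r\le d-1$. There is a localized class of two boundaries, of rank at most $r$, such that under (B1)–(B3), $R\gtrsim1$ whenever $n\le e^{r/16}$.*
4. *For large $d$ there are two densities, with boundaries $\{x_1=0\}$ and $\{x_2=0\}$, such that $R\gtrsim1$ whenever $n\le e^{d/20}$. They satisfy (B1)–(B3) with $g^*=0$, taking $t=x_1$ and $t=x_2$ respectively.*

*Proof.* We use the following consequence of the Fano and Pinsker inequalities (Tsybakov, 2009). If $N\ge2$ distributions each have divergence at most $c\log N$ from a common distribution, with $c$ a small absolute constant, then every test has average error at least $1/4$.

Let $g_1,\dots,g_N$ satisfy Lemma 10, with $n\,\mathrm{KL}(p_{g_j},p_0)\le c\log N$. Suppose that the region between any two graphs has $P_0$-mass at least $\mu$. That mass is at most $1/2$, so the clustering functions are at least $\mu$ apart in $L^1(P_0\otimes P_0)$.

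Given $X_3,\dots,X_n$, any method defines a function $\hat c(x_1,x_2)$. Choosing the nearest clustering function gives a test. When the test errs, $\hat c$ is at distance at least $\mu/2$ from the truth. Since $p_{g_j}\ge p_0/2$, the error probability for this pair, averaged over $j$, is $\gtrsim\mu$. The same holds for every pair, so the worst-case risk is $\gtrsim\mu$. The argument also applies to $R_\Omega$ when the graphs differ only inside a large ball $\Omega$.

Below, $a>0$ is a small constant.

1. Let $\epsilon$ be the claimed rate, $h=\epsilon^{1/(\beta-1)}$ and $b=\epsilon^{1/\alpha}$. Take $V=b|y|^2/2+V_0$. Here $V_0$ is fixed, smooth and convex, vanishes on the unit ball, has $|\nabla^2V_0|\le1$, and satisfies $y\cdot\nabla V_0\to\infty$ as $|y|\to\infty$.

   Place $\asymp b^{1-d}$ disjoint smooth bumps, of radius $b$ and height $a\epsilon$, in the unit ball. Let $g$ be the sum of a subset of them. On that ball $\nabla V=by$. So the derivatives of $g$ and $v_g$ of order $j$ are $O(a\epsilon b^{-j})$, and Lemma 10 applies with $\lambda=b$.

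   Since $\epsilon\le h\le b$, all derivatives of $hv_g\,\omega(s/h)$ of order $j\le\beta$ are $O(\epsilon h^{1-j})=O(1)$. Also, $-x\cdot\nabla\log p_0\to\infty$ as $|x|\to\infty$, uniformly in $b$. Thus (A1) holds, and (A2) holds with $u=\pm s$. For large $n$, the half-spaces $\{\pm t>0\}$ are pilots for all these densities.

   The Varshamov–Gilbert lemma gives $N$ subsets, with $\log N\asymp b^{1-d}$, any two of which differ in a fixed fraction of the bumps. Then $\mu\asymp a\epsilon$ and $n\,\mathrm{KL}\lesssim a^2nh^3\epsilon^2=a^2b^{1-d}$, as required.

2. Take $V=|y|^2/2$. By the sparse Varshamov–Gilbert lemma (Massart, 2007), there are $N\ge2$ unit vectors $w\in\mathbb R^{d-1}$, each with at most $m$ nonzero entries, whose pairwise inner products lie in $[0,3/4]$, with $\log N\gtrsim m\log(ed/m)$. Put
$$h=\min\Big\{\frac14,\Big(\frac{m\log(ed/m)}n\Big)^{1/(2\beta+1)}\Big\},\qquad g_w(y)=\frac{ah^{\beta-1}}{1+(w\cdot y)^2}.$$
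Both $g_w$ and $v_{g_w}$ are functions of $w\cdot y$ with $C^3$ norm $O(ah^{\beta-1})$. So Lemma 10 applies, and $n\,\mathrm{KL}\lesssim a^2nh^{2\beta+1}\lesssim a^2\log N$. The density of $Y$ is within a factor of two of the standard Gaussian, so the conditions of Corollary 9 hold.

   Under $p_0$, the variables $w\cdot Y$ and $w'\cdot Y$ are standard normal with correlation in $[0,3/4]$. By compactness of that interval, $\mathbb E_0|g_w-g_{w'}|\gtrsim ah^{\beta-1}$. Hence $\mu\gtrsim ah^{\beta-1}$.

3. Take $V=|y|^2/2$ and $h=1/4$. Let $z=(y_1^2+\dots+y_r^2)/r$. Fix a smooth positive $G$ on $[0,\infty)$ with $G(z)=z^{-1/2}$ for $z\ge1/2$. The two boundaries are $0$ and $g=aG(z)$. Then
$$g+\nabla g\cdot\nabla V=a\,\big(G(z)+2zG'(z)\big),$$
which vanishes for $z\ge1/2$. The quantities $\|g\|_{C^2}$, $|\Delta g|$ and $\|v_g\|_{C^2}$ are $O(a)$, uniformly in $r$. So Lemma 10 applies.

   We have $P_0(z\le1/2)\le e^{-r/16}$ (Laurent and Massart, 2000). Therefore $\mathrm{KL}(p_g,p_0)\lesssim a^2e^{-r/16}$. On the other hand, $P_0(z\le2)\ge1/2$, so $\mu\gtrsim a$.

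4. Write $x=(x_1,x_2,z)$. Let $\kappa$ be smooth, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. The function $A(t)=Q(t)+t^2/2$ and its derivatives are bounded. Define
$$p^{(1)}(x)\propto\exp\Big\{-\frac{|x|^2}2+A(x_1)+\kappa\Big(\frac{|z|^2}{d-2}\Big)A(x_2)\Big\},$$
and obtain $p^{(2)}$ by exchanging $x_1$ and $x_2$.

   Along the flow of $\log p^{(1)}$, we have $\dot x_1=Q'(x_1)$ and $\dot z=-(1+O(1/d))z$. So $z\to0$, and then $x_2\to0$. The critical points are two nondegenerate modes and one nondegenerate saddle, and the boundary is $\{x_1=0\}$. The coordinate $x_1$ is independent of the rest, and $\nabla^2\log p^{(1)}$ is bounded. Hence (B1)–(B3) hold.

   Both densities are within a constant factor of the standard Gaussian. They agree where $|z|^2\ge(d-2)/2$, so their total variation distance is $O(e^{-d/16})$. With $n\le e^{d/20}$, every test has average error $1/2-o(1)$. Their clustering functions differ on a constant fraction of pairs, so the reduction above gives $R\gtrsim1$. ∎

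**Remark:** Part 1 is a worst-case statement, and its densities change with $n$. A fixed density may admit a faster rate. Parts 3 and 4 have a common cause. In high dimensions, the flow passes through regions that the sample almost never visits, and these regions can decide the clustering.

## 5. Conclusion

We have bounded the risk of mode clustering by the complexity of the cluster boundaries, for clusters that overlap. In fixed dimension, for Morse–Smale densities on a trapping region, smooth boundaries give nearly the univariate rate. In high dimensions, under (B1)–(B3), a smooth and roughly located boundary of fixed rank can be learned from order $d$ observations. Neither the rough location nor the rank condition can simply be dropped.

Our estimators search over large classes, and we do not claim that they are computationally efficient. Theorem 6 excludes corners and junctions of boundaries in $\Omega_3$. Logarithmic gaps remain between the upper and lower rates. We also do not know the best exponent in part 1 of Theorem 8.

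## References

Arias-Castro, E., Mason, D. and Pelletier, B. (2016). On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. *J. Mach. Learn. Res.* 17.

Arias-Castro, E. and Qiao, W. (2022). Clustering by hill-climbing: consistency results. arXiv:2202.09023.

Azizyan, M., Chen, Y.-C., Singh, A. and Wasserman, L. (2015). Risk bounds for mode clustering. arXiv:1505.00482.

Azizyan, M., Singh, A. and Wasserman, L. (2014). Feature selection for high-dimensional clustering. arXiv:1406.2240.

Bader, R. F. W. (1990). *Atoms in Molecules: A Quantum Theory.* Oxford University Press.

Ben-David, S., Lu, T., Pál, D. and Sotáková, M. (2009). Learning low-density separators. *AISTATS.*

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Casa, A., Chacón, J. E. and Menardi, G. (2020). Modal clustering asymptotics with applications to bandwidth selection. *Electron. J. Stat.* 14.

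Chacón, J. E. (2015). A population background for nonparametric density-based clustering. *Statist. Sci.* 30.

Chen, Y.-C., Genovese, C. R. and Wasserman, L. (2017). Statistical inference using the Morse–Smale complex. *Electron. J. Stat.* 11.

DiPerna, R. J. and Lions, P.-L. (1989). Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98.

Fukunaga, K. and Hostetler, L. (1975). The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory* 21.

Giné, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 38.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6.

Koltchinskii, V., Sakhanenko, L. and Cai, S. (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging. *Ann. Statist.* 35.

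Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* 22.

Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* 27.

Massart, P. (2007). *Concentration Inequalities and Model Selection.* Springer.

Pavlidis, N. G., Hofmeyr, D. P. and Tasoulis, S. K. (2016). Minimum density hyperplanes. *J. Mach. Learn. Res.* 17.

Qiao, W. and Polonik, W. (2016). Theoretical analysis of nonparametric filament estimation. *Ann. Statist.* 44.

Tsybakov, A. B. (1997). On nonparametric estimation of density level sets. *Ann. Statist.* 25.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Zhang, Y. and Chen, Y.-C. (2026). Gradient-guided density peak clustering. arXiv:2610.01050.
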